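\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Bt}{\mathfrak{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tan}{Tan}

\title{Controlled Swarm Gradient Dynamics\\ Down to Zero Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
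\small
Controlled swarm gradient dynamics follow a curve of densities $(\rho_\beta)$ that concentrates on the global minimizers of a potential $U$ as the inverse temperature $\beta$ grows. Aubert proved that this curve is absolutely continuous in Wasserstein space as long as $\beta$ stays bounded. We determine when absolute continuity extends to $\beta=+\infty$.

Let $U$ be confining, with $\min U=0$ and nondegenerate global minimizers. If the minimizer is unique, the extension holds if and only if every other point $x$ can be joined to it strictly below the level $2U(x)$. If there are several and $U$ is analytic, it holds if and only if every well keeps a constant share of the volume of the sublevel sets up to more than half of its height. When the criterion is met, the minimal control is asymptotically an explicit linear contraction, and the controlled process reaches a global minimizer in any prescribed time with finite control energy. When it fails, we compute the growth of the minimal control up to a polynomial factor. We also prove strong well-posedness of the controlled process with no growth assumption on the control.
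\end{abstract}

\section*{Introduction}

Annealing methods look for the global minimizers of a non-convex function $U:\R^d\to\R$ by following probability measures $\rho_\beta$ that concentrate on these minimizers as $\beta\to+\infty$. A diffusion with invariant law $\rho_\beta$ lags behind this curve when $\beta$ increases quickly. The lag can be removed by adding a drift that transports $\rho_\beta$ along the curve. The size of the smallest such drift is the speed of the curve for the Wasserstein distance $W_2$. The total effort needed to reach the minimizers is therefore the length of the whole curve, including its end at zero temperature.

\paragraph{Objective of the present work.}
For swarm gradient dynamics, the main theorem of Aubert \cite[Theorem 4.1]{Aubert} gives absolute continuity, and a velocity field of minimal norm, on every bounded range of $\beta$. It assumes $|\nabla U(x)|\le K(1+|x|)$ and $\langle x,\nabla U(x)\rangle\ge\alpha|x|^2$ at infinity. Its bound on the velocity goes through the Poincar\'e constant of $\rho_\beta$, which is exponentially large in the presence of an energy barrier. It cannot decide whether the whole curve has finite length.

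Theorem~\ref{thm:main} answers this question by a necessary and sufficient condition. Normalize $\min U=0$. To a connected component $A$ of $\{U<h\}$ we attach the largest level $s\le h$ such that the proportion of $\{U<u\}$ lying in $A$ is constant for $0<u\le s$. Suppose that the global minimizers are nondegenerate, and that $U$ is analytic if there are several of them. Then
\[
\text{the curve has finite length}\quad\Longleftrightarrow\quad h<2s\ \text{ for every such component.}
\]
We also find the speed on both sides of this alternative. Put $\gamma=1/(2+d(m-1))$, where $m>1$ is the parameter of the swarm, and $\Gamma=\sup(h-2s)$. If the condition holds, the minimal field is asymptotic, in $L^2(\rho_\beta)$, to the field equal to $-\gamma(x-x_i)/\beta$ near each minimizer $x_i$. If it fails, the squared speed is
\[
\exp\big(\Gamma\beta\pm(c_*+o(1))\beta^{1-2\gamma}\big),
\]
with an explicit constant $c_*>0$ and an explicit sign. We do not obtain a criterion for degenerate global minimizers.

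Along the way, the growth assumptions of \cite{Aubert} are replaced by the single condition $\liminf_{|x|\to\infty}\langle x,\nabla U(x)\rangle>(d+2)/\beta(0)$. The linear growth of the control, which is postulated in \cite[Proposition 5.1]{Aubert} in order to construct the process, is shown to be unnecessary.

\paragraph{Swarm gradient dynamics.}
Bolte, Miclo and Villeneuve \cite{BMV} introduced diffusions whose noise depends on the local density of the population. We use the model of Huang and Malik \cite{HM},
\[
\mathrm{d}X_t=-\nabla U(X_t)\dd t+\sqrt{\tfrac{2}{\beta}\big(1+\rho^{X_t}(X_t)^{m-1}\big)}\dd B_t ,
\]
where $\rho^{X_t}$ is the density of $X_t$. Its invariant density $\rho_\beta$ has Gibbs tails. Near the minimizers it resembles a Barenblatt profile of the porous medium equation \cite{Vazquez}, and $\gamma$ is the self-similarity exponent of that equation.

\paragraph{Controlled stochastic annealing.}
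The control strategy is due to Molin, Ringh, Schauer and Sharma \cite{MRSS}, who applied it to Gibbs measures. They computed the minimal field for quadratic potentials and found that the length is finite in that case. In \cite[Section 3.3]{MRSS} they point out that finite length would be desirable in general, and that their Poincar\'e argument cannot give it. The present paper treats this question for the swarm curve.

\paragraph{Related Work}
Chemseddine, Wald, Duong and Steidl \cite{CWDS} prove absolute continuity of interpolations between Boltzmann densities by means of Poincar\'e inequalities. Guo, Tao and Chen \cite{GTC} and Chen and Liu \cite{CL} give multimodal examples in which an annealing path has exponentially large speed or length. Our lower bound starts, like \cite[Lemma 2.1]{CL}, from a test function that separates two modes. On finite state spaces, He, Jiang, Lei, Wang and Zhang \cite{HJLWZ} develop the principle that a bottleneck is costly only when mass must cross it, so that symmetric modes cost nothing. Our criterion is a sharp form of this principle at zero temperature. In statistical physics the Wasserstein length of a curve of equilibria appears as its thermodynamic length \cite{ZD}.

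Our upper bound uses paths inside sublevel sets, in the manner of Holley, Kusuoka and Stroock \cite{HKS}. We apply this argument separately to each horizontal layer of $\partial_\beta\rho_\beta$, with a height adapted to the layer. This avoids the spectral gap and detects exact cancellations between wells.

\paragraph{Organization of the paper}
Section~\ref{sec:background} collects the results we quote. Section~\ref{sec:finite} constructs the minimal field at positive temperature, and Section~\ref{sec:limit} describes the limit of $\rho_\beta$. The main theorem is stated and proved in Section~\ref{sec:main}. Section~\ref{sec:sde} concerns the controlled process, and Section~\ref{sec:examples} gives examples.

\section{Mathematical Background}
\label{sec:background}

\paragraph{Notation}
We identify a density with its measure, and integrals without a specified measure are Lebesgue integrals. We write $|A|$ for volume, $u\vee v=\max(u,v)$, and $\Bt$ for Euler's beta function. Fix $m>1$ and $\beta_0>0$, and set
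\[
n=\frac1{m-1},\qquad \gamma=\frac{n}{d+2n},\qquad \theta=\frac{d}{d+2n},
\qquad\text{so that}\quad \theta+2\gamma=1,\quad \theta n=\gamma d .
\]
The letter $K$ denotes a positive constant that may change from line to line. It may depend on $U,m,d,\beta_0$ and on levels that have been fixed, but not on $\beta$ or on a test function. A quantity is \emph{exponentially small} if it is $O(e^{-\eta\beta})$ for some $\eta>0$.

\paragraph{Minimal velocity fields}
Let $\rho$ be a positive continuous probability density, and let $\Tan_\rho$ be the closure of $\{\nabla f:f\in C_c^\infty(\R^d)\}$ in $L^2(\rho)$. For $\zeta\in L^1_{\rm loc}$ put
\[
\|\zeta\|_{-1,\rho}=\sup\Big\{\int f\zeta\ :\ f\in C_c^\infty(\R^d),\ \int|\nabla f|^2\rho\le1\Big\}.
\]
By mollification, compactly supported Lipschitz functions may be used as well. If this number is finite, the Riesz theorem gives a unique $w\in\Tan_\rho$ with $\zeta+\nabla\cdot(\rho w)=0$, and $\|w\|_{L^2(\rho)}=\|\zeta\|_{-1,\rho}$. Every solution in $L^2(\rho)$ has $w$ as its orthogonal projection on $\Tan_\rho$. Hence $w$ is the unique solution of minimal norm.

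\begin{theorem}[{\cite[Theorem 8.3.1 and Proposition 8.4.5]{AGS}}]
\label{thm:AGS}
Let $(\mu_t)$ be a weakly continuous curve in $\mathcal P_2(\R^d)$ solving $\partial_t\mu_t+\nabla\cdot(\mu_tv_t)=0$, where $v$ is Borel and $t\mapsto\|v_t\|_{L^2(\mu_t)}$ is integrable. Then the curve is absolutely continuous for $W_2$, and its metric derivative is at most $\|v_t\|_{L^2(\mu_t)}$ for a.e.\ $t$. Equality holds a.e.\ if $v_t\in\Tan_{\mu_t}$ for a.e.\ $t$.
\end{theorem}

\paragraph{Log-concave measures}
We use the following inequality near each global minimizer.

\begin{theorem}[\cite{KLS,Bobkov}]
\label{thm:KLS}
There is a universal constant $K$ such that, for every log-concave probability measure $\mu$, every $x_0\in\R^d$ and every $f\in C_c^\infty(\R^d)$,
\[
\operatorname{Var}_\mu(f)\le K\int|x-x_0|^2\dd\mu\int|\nabla f|^2\dd\mu .
\]
\end{theorem}

\paragraph{Volumes of sublevel sets}
For $u>0$ and $A\subset\R^d$ we write
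\[
V(u)=|\{U<u\}|,\qquad V_A(u)=|A\cap\{U<u\}| .
\]
These functions are left-continuous. By Comte, Lion and Rolin \cite{CLR}, the volume of the fibres of a bounded subanalytic family is a polynomial in globally subanalytic functions of the parameter and their logarithms. Subanalytic functions of one variable have convergent Puiseux expansions, which gives the following consequence.

\begin{theorem}[\cite{CLR}]
\label{thm:CLR}
Let $U$ be real-analytic with bounded sublevel sets. Let $A$ be a connected component of $\{U<h\}$, and let $0<s<h$ and $c\in\R$. Then $(V_A-cV)(s+\tau)$ either vanishes for all small $\tau>0$, or is equivalent as $\tau\downarrow0$ to $b\,\tau^{p}|\ln\tau|^j$ for some $b\ne0$, $p\in\mathbb Q$ and $j\in\mathbb N$.
\end{theorem}

\section{From the Invariant Densities to the Minimal Velocity Field}
\label{sec:finite}

Throughout the paper we assume that $U\in C^1(\R^d)$ and that
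\begin{equation}
\exists\,R>0,\ \exists\,\kappa>\frac{d+2}{\beta_0}\quad\text{such that}\quad
\langle x,\nabla U(x)\rangle\ge\kappa\quad\text{for }|x|\ge R .
\tag{H}\label{H}
\end{equation}
Adding a constant to $U$ does not change the invariant densities, so we take $\min U=0$. Put $\M=\{U=0\}$ and $M_0=\max_{|x|\le2R}U$. Integration along rays gives $U(x)\ge\kappa\ln(|x|/R)$ for $|x|\ge R$. Thus $(1+|x|^2)(1+U)^2e^{-\beta U}$ is integrable whenever $\beta\kappa>d+2$. In particular, for each fixed $u\ge0$,
\begin{equation}
\label{eq:tail}
\int(1+|x|^2)(1+U)^2e^{-\beta(U\vee u)}\le Ke^{-\beta u},\qquad\beta\ge\beta_0 .
\end{equation}

Let $F:\R\to(0,\infty)$ be the inverse of $r\mapsto\ln r+(n+1)r^{m-1}$. The invariant density is
\[
\rho_\beta=F(\lambda-\beta U),
\]
where $\lambda=\lambda(\beta)$ is determined by $\int\rho_\beta=1$. This is the Lambert function formula of \cite{HM,Aubert}, whose constant $C$ satisfies $\lambda=\beta C+n+1$. Differentiation gives
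\[
F'=aF,\qquad F''=a^2\big(1-(m-1)(1-a)\big)F,\qquad a=\frac1{1+mF^{m-1}} .
\]
The function $a$ is decreasing with values in $(0,1)$. Hence $F$ is increasing and log-concave, and
\begin{equation}
\label{eq:F1}
0<F'(z)\le F(z)\le e^z,\qquad |F''|\le mF,\qquad F(z-y)\ge e^{-y}F(z)\quad(y\ge0).
\end{equation}
The defining relation also gives
\begin{equation}
\label{eq:F2}
F,\,F',\,F''\sim e^z\quad(z\to-\infty),\qquad
F\sim\Big(\frac z{n+1}\Big)^n,\quad zF'\sim nF\quad(z\to+\infty).
\end{equation}
In particular $zF'(z)\le KF(z)$ on $\R$. We abbreviate $\dot\rho_\beta=\partial_\beta\rho_\beta$ and $\|\cdot\|_\beta=\|\cdot\|_{-1,\rho_\beta}$, and we define the \emph{speed}
\[
G(\beta)=\|\dot\rho_\beta\|_\beta .
\]

\begin{proposition}
\label{prop:finite}
Under \eqref{H}, $G$ is locally bounded on $[\beta_0,\infty)$. The minimal solution $w_\beta$ of $\dot\rho_\beta+\nabla\cdot(\rho_\beta w_\beta)=0$ has a version that is Borel and locally bounded in $(\beta,x)$.

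For every $C^1$ schedule $\beta:[0,T]\to[\beta_0,\infty)$, the curve $t\mapsto\rho_{\beta(t)}$ is Lipschitz for $W_2$. Its unique minimal velocity field is $v_t=\beta'(t)w_{\beta(t)}$, and its metric derivative is $|\beta'(t)|G(\beta(t))$ for a.e.\ $t$.
\end{proposition}

This contains \cite[Theorem 4.1]{Aubert}. The threshold in \eqref{H} cannot be lowered: for $U=\frac{d+2}{2\beta_0}\ln(1+|x|^2)$, the measure $\rho_{\beta_0}$ has no second moment. The proof uses two lemmas.

\begin{lemma}
\label{lem:lambda}
The function $\lambda$ is $C^1$ and increasing, and
\begin{equation}
\label{eq:dot}
\lambda'=\frac{\int UF'(\lambda-\beta U)}{\int F'(\lambda-\beta U)},\qquad
\dot\rho_\beta=(\lambda'-U)F'(\lambda-\beta U),\qquad\int\dot\rho_\beta=0 .
\end{equation}
Moreover, $\lambda=o(\beta)$ and $\lambda'\to0$ as $\beta\to\infty$.
\end{lemma}

\begin{proof}
We argue as in \cite[Lemmas 3.2 and 4.2]{Aubert}. By \eqref{eq:F1} and dominated convergence, $\int F(\lambda-\beta U)$ is a $C^1$ function of $(\beta,\lambda)$. It increases from $0$ to $\infty$ in $\lambda$, with positive derivative. The implicit function theorem gives \eqref{eq:dot}.

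For $\varepsilon>0$ we have $F(\lambda-\beta\varepsilon)V(\varepsilon)\le1$, so $\lambda-\beta\varepsilon$ is bounded above. Thus $\lambda=o(\beta)$. The denominator in \eqref{eq:dot} is at least $a(\lambda)\ge1/(K\beta)$. Splitting the numerator at $U=\varepsilon$ and using \eqref{eq:tail} gives $\lambda'\le\varepsilon+K\beta e^{\lambda-\beta\varepsilon}$. Hence $\lambda'\to0$.
\end{proof}

\begin{lemma}
\label{lem:hardy}
If $\beta\ge\beta_0$, $\zeta\in L^1$ and $\int\zeta=0$, then
\[
\|\zeta\|_\beta^2\le Ke^{\beta M_0}\int(1+|x|^2)\,\zeta^2e^{\beta U}.
\]
\end{lemma}

\begin{proof}
Let $f\in C_c^\infty$, let $c$ be its Lebesgue mean on $B(0,2R)$, and put $E=\int|\nabla f|^2e^{-\beta U}$. The Poincar\'e inequality of the ball gives $\int_{B(0,2R)}(f-c)^2\le Ke^{\beta M_0}E$. Let $g=\chi(f-c)$, where $\chi$ is smooth, vanishes on $B(0,R)$ and equals $1$ outside $B(0,2R)$. Then $\int|\nabla g|^2e^{-\beta U}\le Ke^{\beta M_0}E$. For $|x|\ge R$,
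\begin{equation}
\label{eq:div}
\nabla\cdot\Big(\frac{x}{|x|^2}e^{-\beta U}\Big)
=\frac{d-2-\beta\langle x,\nabla U\rangle}{|x|^2}\,e^{-\beta U}\le-\frac{4e^{-\beta U}}{|x|^2}.
\end{equation}
Multiply by $g^2$ and integrate by parts on a large ball. The outward flux is nonnegative, so
\[
4\int\frac{g^2}{|x|^2}e^{-\beta U}\le2\int\frac{|g|\,|\nabla g|}{|x|}e^{-\beta U}.
\]
By the Cauchy--Schwarz inequality and the estimate on the ball,
\[
\int\frac{(f-c)^2}{1+|x|^2}\,e^{-\beta U}\le Ke^{\beta M_0}E .
\]
Finally, \eqref{eq:F1} gives $\rho_\beta\ge F(\lambda(\beta_0))e^{-\beta U}$, so $E\le K\int|\nabla f|^2\rho_\beta$. It remains to apply the Cauchy--Schwarz inequality to $\int f\zeta=\int(f-c)\zeta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
We have $|\dot\rho_\beta|\le(\lambda'+U)e^{\lambda-\beta U}$. By Lemma~\ref{lem:hardy} and \eqref{eq:tail}, $G$ is locally bounded, so $w_\beta$ exists.

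On a fixed ball, $w_\beta$ is an $L^2$ limit of gradients. Thus $w_\beta=\nabla\phi_\beta$, where $\phi_\beta$ has mean zero and is bounded in $H^1$ locally uniformly in $\beta$. It solves $\nabla\cdot(\rho_\beta\nabla\phi_\beta)=-\dot\rho_\beta$. The coefficient is positive and $C^1$, and the right side is bounded. By interior $C^{1,\alpha}$ regularity \cite[Theorems 8.24 and 8.32, Corollary 8.36]{GT}, $w_\beta$ is continuous in $x$ and locally bounded in $(\beta,x)$.

For measurability, choose $f_j\in C_c^\infty$ whose gradients are linearly independent and span a uniformly dense subspace of $\{\nabla f:f\in C_c^\infty\}$. The projection of $w_\beta$ on the span of $\nabla f_1,\dots,\nabla f_j$ is given by an invertible linear system with coefficients continuous in $\beta$. For each $\beta$, these projections converge to $w_\beta$ in $L^2_{\rm loc}$. Hence the averages of $w_\beta$ over $B(x,r)$ are Borel in $(\beta,x)$, and so is their limit as $r\to0$. The remaining assertions follow from Theorem~\ref{thm:AGS}.
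\end{proof}

\section{Zero-Temperature Limit of \texorpdfstring{$\rho_\beta$}{the Invariant Densities}}
\label{sec:limit}

In this section we also assume that the global minimizers are nondegenerate:
\begin{equation}
\M=\{x_1,\dots,x_N\},\quad U\text{ is }C^2\text{ near }\M,\quad Q_i:=\nabla^2U(x_i)\text{ is positive definite.}
\tag{ND}\label{ND}
\end{equation}
Nothing is required of the other critical points. Define positive constants by
\begin{gather*}
p_i=\frac{(\det Q_i)^{-1/2}}{\sum_j(\det Q_j)^{-1/2}},\qquad
V_*=2^{d/2}|B(0,1)|\sum_j(\det Q_j)^{-1/2},\\
c_*^{\,n+d/2}=\frac{2(n+1)^n}{d\,V_*\,\Bt(d/2,n+1)},\qquad
L^2=\frac{2c_*}{d+2n+2}\sum_ip_i\tr Q_i^{-1}.
\end{gather*}
The weights $p_i$ are those found by Hwang \cite{Hwang} for Gibbs measures.

\begin{proposition}
\label{prop:limit}
Under \eqref{H} and \eqref{ND}, as $\beta\to\infty$,
\[
\lambda\sim c_*\beta^\theta,\qquad\beta\lambda'\sim\theta\lambda,\qquad
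\int\dist(x,\M)^2\rho_\beta\sim L^2\beta^{-2\gamma},
\]
and $\rho_\beta$ converges in $W_2$ to $\rho_\infty:=\sum_ip_i\delta_{x_i}$.
\end{proposition}

Since $1\le e^\lambda\int e^{-\beta U}$ and $|\M|=0$, we have $\lambda\to\infty$. The relevant length scale is $\ell=(\lambda/\beta)^{1/2}$, which tends to $0$. The next lemma takes the place of Laplace's method.

\begin{lemma}
\label{lem:scaling}
Let $\sigma,u_0>0$. Let $\omega$ be a measurable function on $(0,u_0)$ such that $u^{1-\sigma}\omega(u)$ is bounded and tends to $1$ as $u\to0$. Then
\begin{align*}
\int_0^{u_0}F(\lambda-\beta u)\,\omega(u)\dd u&\sim\Bt(\sigma,n+1)\,F(\lambda)\,\ell^{2\sigma},\\
\int_0^{u_0}F'(\lambda-\beta u)\,\omega(u)\dd u&\sim n\,\Bt(\sigma,n)\,\lambda^{-1}F(\lambda)\,\ell^{2\sigma}.
\end{align*}
\end{lemma}

\begin{proof}
Substitute $u=\ell^2\tau$ and put $P_\lambda(\tau)=F(\lambda(1-\tau))/F(\lambda)$. By \eqref{eq:F2}, $P_\lambda(\tau)\to(1-\tau)_+^n$. For large $\lambda$ we have $P_\lambda\le\min(1,e^{1-\tau})$. Dominated convergence gives the first formula.

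The function $-P_\lambda'$ is a probability density on $(0,\infty)$. It converges a.e.\ to the probability density $n(1-\tau)^{n-1}\one_{\{\tau<1\}}$, hence also in $L^1$ by Scheff\'e's lemma. This treats the interval $[1/2,2]$. On $(0,1/2]$ we have $-P'_\lambda\le K$, because $zF'\le KF$. On $[2,\infty)$ we have $-P'_\lambda\le\lambda e^{-\lambda\tau/2}\le Ke^{-\tau/4}$. Dominated convergence applies on these two intervals, and the second formula follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Choose $r_0$ so that the balls $B(x_i,2r_0)$ are disjoint and $U$ is $C^2$ and strongly convex on each of them. Choose $u_1>0$ with $\{U\le u_1\}\subset\bigcup_iB(x_i,r_0)$. The components of $\A:=\{U<u_1\}$ are then convex sets $A_i\ni x_i$. We keep this notation for the rest of the paper, and write $V_i=V_{A_i}$ and $y=x-x_i$ on $A_i$. On $\A$,
\begin{equation}
\label{eq:local}
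|y|^2\le KU,\qquad U\le\langle y,\nabla U\rangle\le KU,\qquad
\frac{\langle y,\nabla U\rangle}{U}\to2\quad\text{as }y\to0 .
\end{equation}

Let $S_i(u)=\int_{A_i\cap\{U<u\}}|y|^2$. Comparison with ellipsoids gives, as $u\to0$,
\[
V_i(u)\sim p_iV_*u^{d/2},\qquad S_i(u)\sim\frac{2u}{d+2}\,\tr(Q_i^{-1})\,V_i(u).
\]
In polar coordinates at $x_i$, the level set $\{U=u\}$ has a radius $r(u,\xi)$. It satisfies $\partial_ur=r/\langle y,\nabla U\rangle\sim r/(2u)$, uniformly in the direction $\xi$. Since $V_i=\frac1d\int r^d\dd\xi$ and $S_i=\frac1{d+2}\int r^{d+2}\dd\xi$, both functions are $C^1$ on $(0,u_1]$, and
\[
V_i'(u)\sim\tfrac d2\,p_iV_*u^{d/2-1},\qquad S_i'(u)\sim p_iV_*\tr(Q_i^{-1})\,u^{d/2}.
\]

By \eqref{eq:tail}, the complement of $\A$ makes an exponentially small contribution to each integral below. Lemma~\ref{lem:scaling} gives
\begin{equation}
\label{eq:mass}
\rho_\beta(A_i)\sim p_i\,\tfrac d2V_*\,\Bt(d/2,n+1)\,F(\lambda)\,\ell^d .
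\end{equation}
The sum over $i$ tends to $1$. Hence $\rho_\beta(A_i)\to p_i$, and \eqref{eq:F2} gives $\lambda\sim c_*\beta^\theta$ and $\ell^2\sim c_*\beta^{-2\gamma}$. The same lemma, with \eqref{eq:dot} and \eqref{eq:mass}, gives
\[
\lambda'\sim\ell^2\,\frac{\Bt(d/2+1,n)}{\Bt(d/2,n)}=\theta\ell^2,\qquad
\int_{A_i}|y|^2\rho_\beta\sim\frac{2p_i\tr Q_i^{-1}}{d+2n+2}\,\ell^2 .
\]
Convergence in $W_2$ follows from $\rho_\beta(A_i)\to p_i$ and $\int\dist(x,\M)^2\rho_\beta\to0$.
\end{proof}

\section{Absolute Continuity of the Curve up to Zero Temperature}
\label{sec:main}

\subsection{Motivations and Strategy}

We begin with an informal calculation. A local minimum at level $s$ holds a mass of order $e^{-\beta s}$, and it releases a flux of the same order as $\beta$ increases. If this flux must cross a pass at level $h$, where the density is about $e^{-\beta h}$, its kinetic energy is about $e^{\beta(h-2s)}$. So $h$ should be compared with $2s$.

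For a well that contains a global minimizer, the bottom level is not the right quantity. Since $\rho_\beta$ is a function of $U$, it is a mixture of uniform measures on sublevel sets. Cooling moves mass out of a well only to the extent that the share of the well in these sets depends on the level. This suggests the following definition.

\begin{definition}
A \emph{well} of height $h=h(A)>0$ is a connected component $A$ of $\{U<h\}$. Its \emph{splitting level} is
\[
s(A)=\sup\big\{u\in(0,h]\ :\ V_A/V\text{ is constant on }(0,u]\big\},\qquad\sup\varnothing=0 .
\]
The well is \emph{obstructing} if $h(A)\ge2s(A)$. We put $\Gamma=\sup_A\big(h(A)-2s(A)\big)$.
\end{definition}

Note that $U=h(A)$ on $\partial A$. By left-continuity, $V_A/V$ is constant on $(0,s(A)]$.

\begin{remark}
\label{rem:connected}
If $A\cap\M=\varnothing$, then $s(A)=\min_AU>0$. If $A\supset\M$, then $s(A)=\min_{\R^d\setminus A}U$. This is either $h(A)$ or the splitting level of a well of the same height that misses $\M$. When $\M$ is connected these are the only cases. Let $H(x)$ be the infimum, over paths from $x$ to $\M$, of the maximum of $U$ on the path. If $U(x)<h$, the well of height $h$ containing $x$ misses $\M$ exactly when $h\le H(x)$. For connected $\M$ we therefore have $\Gamma=\sup_x(H(x)-2U(x))$, and
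\[
\text{no well is obstructing}\quad\Longleftrightarrow\quad H(x)<2U(x)\ \text{ for all }x\notin\M .
\]
\end{remark}

\subsection{Main Result}

\begin{theorem}
\label{thm:main}
Assume \eqref{H}.
\begin{enumerate}
\item[(a)] Suppose that \eqref{ND} holds and that no well is obstructing. Let $\pi(x)$ be a point of $\M$ nearest to $x$. Then, as $\beta\to\infty$,
\begin{gather*}
G(\beta)\sim\gamma L\,\beta^{-1-\gamma},\qquad W_2(\rho_\beta,\rho_\infty)\sim L\,\beta^{-\gamma},\\
\Big\|w_\beta+\frac\gamma\beta\,(\mathrm{id}-\pi)\Big\|_{L^2(\rho_\beta)}=o\big(G(\beta)\big).
\end{gather*}

\item[(b)] Suppose that some well is obstructing. Suppose also that $\M$ is connected, or that $U$ is real-analytic and satisfies \eqref{ND}. Then $\Gamma$ is attained, and as $\beta\to\infty$,
\[
\ln G(\beta)^2=\Gamma\beta\pm\lambda(\beta)+O(\ln\beta).
\]
The sign is $+$ if $\Gamma$ is attained by a well with $s(A)>0$. Otherwise the sign is $-$, and $\Gamma>0$.

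\item[(c)] Suppose that \eqref{ND} holds, and that $N=1$ or $U$ is real-analytic. Let $T<\infty$, and let $\beta:[0,T)\to[\beta_0,\infty)$ be $C^1$ and non-decreasing, with $\beta(t)\to\beta(T):=+\infty$ as $t\uparrow T$. Then $t\mapsto\rho_{\beta(t)}$ is absolutely continuous for $W_2$ on the closed interval $[0,T]$ if and only if no well is obstructing.
\end{enumerate}
\end{theorem}

We need four lemmas, all valid under \eqref{H} alone. The first is a compactness statement, needed because $U$ may have infinitely many critical values. For $h_0>0$ put
\[
\Gamma_{h_0}=\sup\{h(A)-2s(A):h(A)\ge h_0\}.
\]

\begin{lemma}
\label{lem:compact}
We have $\Gamma_{h_0}\ge-h_0$ and $0\le\Gamma\le M_0$. If $\Gamma_{h_0}\ge0$, then $\Gamma_{h_0}$ is attained. If some well is obstructing, then $\Gamma$ is attained.
\end{lemma}

\begin{proof}
The lower bounds follow from $s(A)\le h(A)$. For $h>M_0$, the set $\{U<h\}$ is star-shaped by \eqref{H}. It is then a single well, with $h-2s=-h$. Hence $\Gamma\le M_0$.

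Suppose $\Gamma_{h_0}\ge0$, and take a maximizing sequence of wells $A^j$. Their heights are eventually at most $M_0$. We may thus assume that $h(A^j)\to h\ge h_0$ and $s(A^j)\to s\le h/2$. Fix $u\in(s,h)$. The wells of height $h$ that meet the compact set $\{U\le u\}$ form a finite family $\mathcal F_u$.

For $A\in\mathcal F_u$, the compact set $A\cap\{U\le u\}$ lies in a compact connected subset of $A$, on which $\max U<h$. For large $j$ it therefore lies in a single well of height $h(A^j)$. So on $(0,u]$ the function $V_{A^j}$ is a sum of some of the $V_A$ with $A\in\mathcal F_u$. Since $s(A^j)<u<h(A^j)$ for large $j$, one of these wells satisfies $s(A)\le u$. The finite families $\mathcal F_u$ decrease as $u\downarrow s$. Hence some well of height $h$ has $s(A)\le s$, and it attains $\Gamma_{h_0}$.

Finally, if $\Gamma>0$ then $\Gamma=\Gamma_{\Gamma/2}$. If $\Gamma=0$, any obstructing well attains it.
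\end{proof}

The second lemma bounds the cost of moving mass inside the wells of a given height.

\begin{lemma}
\label{lem:inside}
Fix $\bar h>0$. Let $\beta$ be large and $0<h\le\bar h$. Let $\zeta$ be bounded, vanish outside $\{U<h\}$, and have integral zero on every well of height $h$. Then
\[
\|\zeta\|_\beta^2\le\frac{\beta^K\|\zeta\|_\infty^2}{F(\lambda-\beta h)},
\]
where $K$ and the threshold for $\beta$ do not depend on $h$ or $\zeta$.
\end{lemma}

\begin{proof}
Put $r=1/\beta$, and let $S$ be the $2r$-neighborhood of $\{U<h\}$. On $S$ we have $U\le h+K/\beta$, so $\rho_\beta\ge F(\lambda-\beta h)/K$ by \eqref{eq:F1}.

Let $f\in C_c^\infty$, let $E=(\int_S|\nabla f|^2)^{1/2}$, and let $f_r(x)$ be the mean of $f$ on $B(x,r)$. Integration along segments gives $\|f-f_r\|_{L^2(\{U<h\})}\le rE$. By the Cauchy--Schwarz inequality, $|\nabla f_r|\le Kr^{-d/2}E$ at all points within distance $r$ of $\{U<h\}$.

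Tile $\R^d$ by closed cubes of diameter $r$. At most $Kr^{-d}$ of them meet a given well, and their union is connected. Adding the oscillations of $f_r$ on these cubes shows that its oscillation on the well is at most $Kr^{1-3d/2}E$. Since $\zeta$ has integral zero on each well,
\[
\Big|\int f\zeta\Big|\le rE\,\|\zeta\|_{L^2}+Kr^{1-3d/2}E\,\|\zeta\|_{L^1}\le\beta^KE\,\|\zeta\|_\infty .
\]
We conclude with $E^2\le K F(\lambda-\beta h)^{-1}\int|\nabla f|^2\rho_\beta$.
\end{proof}

We now cut $\dot\rho_\beta$ into layers. Write $\dot\rho_\beta=q(U)$, and set
\begin{align*}
q(u)&=(\lambda'-u)F'(\lambda-\beta u),\\
k(u)&=-q'(u)=F'(\lambda-\beta u)+\beta(\lambda'-u)F''(\lambda-\beta u).
\end{align*}
For $u_*\ge0$ we have $q(U\vee u_*)=\int_{u_*}^\infty k(u)\one_{\{U<u\}}\dd u$. This integral converges absolutely in $L^1(\R^d)$, by \eqref{eq:F1} and \eqref{eq:tail}. To give each layer total mass zero, define
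\[
\nu=\frac{\one_{\{U<1/\beta\}}}{V(1/\beta)},\qquad\zeta_u=\one_{\{U<u\}}-V(u)\,\nu,
\]
and
\[
Z_{u_*}=\int_{u_*}^\infty k(u)\,\zeta_u\dd u=q(U\vee u_*)-\nu\int q(U\vee u_*).
\]
Then $\int Z_{u_*}=0$ and $Z_0=\dot\rho_\beta$. Since $U$ is Lipschitz near $\M$, we have $\|\nu\|_\infty\le K\beta^d$. For fixed $u_*>0$ and large $\beta$, \eqref{eq:tail} and \eqref{eq:F1} give
\begin{equation}
\label{eq:Z}
\int|q(U\vee u_*)|\le Ke^{\lambda-\beta u_*},\qquad
|Z_{u_*}|\le K\beta^d(1+U)\,e^{\lambda-\beta(U\vee u_*)} .
\end{equation}

\begin{lemma}
\label{lem:layers}
The following bounds hold for large $\beta$.
\begin{enumerate}
\item[(i)] Fix $\bar h>0$. Let $u>0$ and $0<h\le\bar h$, and suppose that $s(A)\ge u\vee\beta^{-1}$ for all wells of height $h$. Then, uniformly in $u$ and $h$,
\[
k(u)^2\|\zeta_u\|_\beta^2\le\beta^K\frac{F(\lambda-\beta u)^2}{F(\lambda-\beta h)}\le\beta^Ke^{\lambda+\beta(h-2u)} .
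\]
\item[(ii)] Fix $u_*\ge0$ and $\Gamma'\ge-2u_*$. Suppose that $h(A)-2s(A)\le\Gamma'$ for all wells of height greater than $2u_*+\Gamma'$. Then $\|Z_{u_*}\|_\beta^2\le\beta^Ke^{\lambda+\beta\Gamma'}$.
\end{enumerate}
In particular, with $u_*=0$ and $\Gamma'=\Gamma$,
\begin{equation}
\label{eq:upper}
G(\beta)^2\le\beta^Ke^{\Gamma\beta+\lambda}.
\end{equation}
\end{lemma}

\begin{proof}
(i) The hypothesis implies $h\ge u\vee\beta^{-1}$, so $\zeta_u$ vanishes outside $\{U<h\}$. On a well $A$ of height $h$,
\[
\int_A\zeta_u=V(u)\Big(\frac{V_A(u)}{V(u)}-\frac{V_A(1/\beta)}{V(1/\beta)}\Big)=0 .
\]
Also $\|\zeta_u\|_\infty\le K\beta^d$ and $|k(u)|\le K\beta F(\lambda-\beta u)$. Lemma~\ref{lem:inside} gives the first inequality. The second follows from $F(\lambda-\beta u)\le e^{\lambda-\beta u}$ and $F(\lambda-\beta u)\le e^{\beta(h-u)}F(\lambda-\beta h)$.

(ii) Fix $\bar u>u_*\vee(M_0-\Gamma')$. Lemma~\ref{lem:hardy}, \eqref{eq:Z} and \eqref{eq:tail} give
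\[
\|Z_{\bar u}\|_\beta^2\le e^{\beta(M_0-\bar u)+o(\beta)}\le e^{\lambda+\beta\Gamma'} .
\]
For $u_*<u\le\bar u$, take $h=2(u\vee\beta^{-1})+\Gamma'$. Every well of height $h$ has $s(A)\ge(h-\Gamma')/2=u\vee\beta^{-1}$. So (i) gives $k(u)^2\|\zeta_u\|_\beta^2\le\beta^Ke^{\lambda+\beta\Gamma'+2}$. Now apply the triangle inequality to $Z_{u_*}=\int_{u_*}^{\bar u}k(u)\zeta_u\dd u+Z_{\bar u}$.
\end{proof}

The last lemma bounds the speed from below by the flux out of one well.

\begin{lemma}
\label{lem:lower}
Fix a well $A$ of height $h$, a number $c\in[0,1]$ and a level $u_2\in(0,h)$. Put $D=V_A-cV$. For large $\beta$,
\[
\Big|\int_0^{u_2}k(u)D(u)\dd u\Big|\le K\beta\,e^{(\lambda-\beta h)/2}\,G(\beta)+Ke^{\lambda-\beta u_2}.
\]
\end{lemma}

\begin{proof}
The function $f=\one_A\min(1,\beta(h-U))$ is Lipschitz with compact support, because $U=h$ on $\partial A$. Its gradient is bounded by $K\beta$ and vanishes a.e.\ outside $\{h-1/\beta\le U\le h\}$. Thus $\int|\nabla f|^2\rho_\beta\le K\beta^2e^{\lambda-\beta h}$. For large $\beta$ we have $f=\one_A$ on $\{U<u_2\}$, so
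\[
\int f\dot\rho_\beta=\int(f-c)\dot\rho_\beta=\int_0^{u_2}k(u)D(u)\dd u+\int(f-c)\,q(U\vee u_2).
\]
The definition of $G$ and \eqref{eq:Z} give the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Choose $\phi\in C_c^\infty$ equal to $|y|^2/2$ on $\A$, and put
\[
w^0=-\frac\gamma\beta\nabla\phi\in\Tan_{\rho_\beta},\qquad\Res=\dot\rho_\beta+\nabla\cdot(\rho_\beta w^0).
\]
Then $\|w_\beta-w^0\|_{L^2(\rho_\beta)}=\|\Res\|_\beta$. We shall prove that
\begin{equation}
\label{eq:goal}
\|\Res\|_\beta=o(\ell/\beta).
\end{equation}
Let $f\in C_c^\infty$ with $\int|\nabla f|^2\rho_\beta\le1$. Define $g$ on $\A$ by subtracting from $f$, on each $A_i$, its mean for $\rho_\beta$ on $A_i$. The restriction of $\rho_\beta$ to $A_i$ is log-concave, since $\ln F$ is concave and increasing and $U$ is convex there. Theorem~\ref{thm:KLS} and Proposition~\ref{prop:limit} give
\begin{equation}
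\label{eq:g}
\int_\A g^2\rho_\beta\le K\ell^2 .
\end{equation}

\emph{Step 1: reduction to $\A$.}
Put $u_*=u_1/2$. No well is obstructing, so $s(A_i)>u_*$ for all $i$. For the same reason, Lemma~\ref{lem:compact} gives $-u_*\le\Gamma_{u_*}<0$. By Lemma~\ref{lem:layers}(ii) with $\Gamma'=\Gamma_{u_*}$, the norm $\|Z_{u_*}\|_\beta$ is exponentially small. Let
\[
\tilde\rho=F\big(\lambda-\beta(U\vee u_*)\big)\le\rho_\beta,\qquad\widetilde\Res=Z_{u_*}+\nabla\cdot(\tilde\rho w^0).
\]
We have $\|\nabla\cdot(\tilde\rho w^0)\|_\beta^2\le\int\tilde\rho|w^0|^2\le Ke^{\lambda-\beta u_*}$. Hence $\|\widetilde\Res\|_\beta$ is exponentially small.

On $\{U\le u_*\}$ we have $|\widetilde\Res|\le e^{-\beta u_*+o(\beta)}$ a.e., by \eqref{eq:Z}, while $\rho_\beta\ge e^{-\beta u_*}/K$. So $\int_{\{U\le u_*\}}\widetilde\Res^2/\rho_\beta$ is exponentially small as well.

The difference
\[
\Res-\widetilde\Res=\int_0^{u_*}k(u)\zeta_u\dd u+\nabla\cdot\big((\rho_\beta-\tilde\rho)w^0\big)
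\]
vanishes outside $\{U\le u_*\}$. Its integral on each $A_i$ is zero. For the first term this follows from $s(A_i)>u_*$. The second term is, on $A_i$, the divergence of a Lipschitz field with compact support. Consequently $\int f\Res=\int f\widetilde\Res+\int_{\{U\le u_*\}}g(\Res-\widetilde\Res)$. With \eqref{eq:g}, this gives, uniformly in $f$,
\begin{equation}
\label{eq:reduction}
\Big|\int f\Res\Big|\le\int_\A|g|\,|\Res|+O(e^{-\eta\beta})\qquad\text{for some }\eta>0 .
\end{equation}

\emph{Step 2: a weighted form of \eqref{eq:g}.}
In the next two steps, $F$ and $F'$ are evaluated at $z=\lambda-\beta U$. Put $\Omega=F+\beta UF'$. For large $\beta$ we have, on $\A$,
\begin{equation}
\label{eq:Omega}
\int_\A\Omega\le K,\qquad\lambda F'\le K\Omega,\qquad|y|^2F\le K\ell^2\Omega .
\end{equation}
The first bound follows from Lemma~\ref{lem:scaling} and \eqref{eq:mass}. The second follows from $\lambda F'=zF'+\beta UF'$ and $zF'\le KF$. The third is clear from \eqref{eq:local} where $U\le\ell^2$. Where $U>\ell^2$, we have $z<0$ and $F\le KF'$, so $|y|^2F\le KUF'\le K\Omega/\beta\le K\ell^2\Omega$.

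The field $g^2Fy$ has nonnegative outward flux through $\partial A_i$. The divergence theorem gives
\[
\int_\A g^2\beta\langle y,\nabla U\rangle F'\le d\int_\A g^2F+2\int_\A|g|\,|y|\,|\nabla f|\,F .
\]
Let $I=\int_\A g^2\Omega$. By \eqref{eq:local}, \eqref{eq:g} and \eqref{eq:Omega}, we obtain $I\le K\ell^2+K\ell\sqrt I$. Hence $I\le K\ell^2$.

\emph{Step 3: the residual is small.}
On $\A$ we have
\[
\beta\Res=\big(\beta\lambda'-\beta U+\gamma\beta\langle y,\nabla U\rangle\big)F'-\gamma dF .
\]
Using $\theta+2\gamma=1$ and $\theta n=\gamma d$, we rewrite this as
\[
\beta\Res=\theta\,(zF'-nF)+(\beta\lambda'-\theta\lambda)F'+\gamma\beta\big(\langle y,\nabla U\rangle-2U\big)F' .
\]
By \eqref{eq:local}, \eqref{eq:Omega} and Proposition~\ref{prop:limit}, each of the three terms is at most $K\Omega$ in absolute value. We check that each tends to $0$ in $L^1(\A)$. Let $\varepsilon>0$.

By \eqref{eq:F2}, there is $z_0$ such that $|zF'-nF|\le\varepsilon F$ for $z\ge z_0$. On $(-\infty,z_0]$, the function $zF'-nF$ is bounded and tends to $0$ at $-\infty$. Since $\lambda-\beta U(x)\to-\infty$ for every $x\notin\M$, dominated convergence gives $\limsup\int_\A|zF'-nF|\le\varepsilon$.

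The second term is $o(1)\,\Omega$, because $\beta\lambda'\sim\theta\lambda$. The third is bounded by $\varepsilon\Omega$ on a fixed neighborhood of $\M$, by \eqref{eq:local}, and it tends to $0$ uniformly on the rest of $\A$.

The Cauchy--Schwarz inequality now gives
\[
\int_\A|g|\,|\beta\Res|\le(KI)^{1/2}\Big(\int_\A|\beta\Res|\Big)^{1/2}=o(\ell).
\]
Together with \eqref{eq:reduction}, this proves \eqref{eq:goal}.

\emph{Step 4: conclusion.}
The fields $\nabla\phi$ and $\mathrm{id}-\pi$ agree on $\A$. By \eqref{eq:tail}, their difference is exponentially small in $L^2(\rho_\beta)$. Proposition~\ref{prop:limit} gives $\|\mathrm{id}-\pi\|_{L^2(\rho_\beta)}\sim L\beta^{-\gamma}$ and $\ell\sim\sqrt{c_*}\,\beta^{-\gamma}$. The assertions on $w_\beta$ and $G$ thus follow from \eqref{eq:goal}. Finally,
\[
\|\mathrm{id}-\pi\|_{L^2(\rho_\beta)}\le W_2(\rho_\beta,\rho_\infty)\le\int_\beta^\infty G ,
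\]
and both bounds are equivalent to $L\beta^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Lemma~\ref{lem:compact}, $\Gamma$ is attained.

\emph{Case 1: some well $A$ attains $\Gamma$ with $s=s(A)>0$.}
The upper bound is \eqref{eq:upper}. For the lower bound, note that $h=h(A)\ge2s>s$. Let $c$ be the value of $V_A/V$ on $(0,s]$, so that $D=V_A-cV$ vanishes on $(0,s]$. We claim that there are $J$ and $\delta\in(0,h-s)$ such that $D$ has constant sign on $(s,s+\delta)$ and
\[
|D(s+\tau)|\ge\tau^J,\qquad0<\tau<\delta .
\]
If $\M$ is connected, Remark~\ref{rem:connected} allows us to choose $A$ disjoint from $\M$. Then $c=0$, and $A\cap\{U<s+\tau\}$ contains a ball of radius $\tau/K$, which proves the claim. If $U$ is analytic, the claim follows from Theorem~\ref{thm:CLR}, because $D$ cannot vanish on a right neighborhood of $s$, by the definition of $s$.

By \eqref{eq:F2} and Lemma~\ref{lem:lambda}, $k(u)\sim-\beta u\,e^{\lambda-\beta u}$ uniformly on $[s,s+\delta]$. So $kD$ has constant sign there for large $\beta$. Keeping only the interval $[s+1/\beta,s+2/\beta]$, we obtain
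\[
\Big|\int_0^{s+\delta}kD\Big|\ge\beta^{-K}e^{\lambda-\beta s}.
\]
Lemma~\ref{lem:lower} with $u_2=s+\delta$ gives $G(\beta)^2\ge\beta^{-K}e^{\lambda+\beta(h-2s)}$, as required.

\emph{Case 2: every well attaining $\Gamma$ has $s(A)=0$.}
Such a well has height $\Gamma$, so $\Gamma>0$. By Remark~\ref{rem:connected}, $\M$ is not connected. Thus $U$ is analytic and satisfies \eqref{ND}.

By the analytic Morse lemma, $V_i(u)=\int_{|\xi|^2<u}j_i(\xi)\dd\xi$ for small $u$, where $j_i$ is a positive analytic Jacobian. Terms of odd degree integrate to zero. So there is $u_*\in(0,\min(u_1,\Gamma))$ such that
\[
V_i(u)=u^{d/2}\psi_i(u)\qquad(0<u\le u_*),
\]
where $\psi_i$ is analytic near $[0,u_*]$ and $\psi_i(0)=p_iV_*$. For any well $A$ of height at least $u_*$, we have $V_A=\sum_{x_i\in A}V_i$ on $(0,u_*]$.

For the lower bound, let $A$ attain $\Gamma$, and take $c=\sum_{x_i\in A}p_i$. Then $D=u^{d/2}\psi$ on $(0,u_*]$, where $\psi$ is analytic and $\psi(0)=0$. Since $s(A)=0$, $\psi$ is not identically zero. Hence $D'(u)\sim bu^{\sigma-1}$ at $0$, with $b\ne0$ and $\sigma>d/2$. Integration by parts gives $\int_0^{u_*}kD=\int_0^{u_*}qD'-q(u_*)D(u_*)$, and the last term is exponentially small. Lemma~\ref{lem:scaling} and $\lambda'\sim\theta\ell^2$ give
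\[
\int_0^{u_*}qD'=b\,n\,\Bt(\sigma,n)\,\lambda^{-1}F(\lambda)\,\ell^{2\sigma+2}\Big(\theta-\frac\sigma{\sigma+n}+o(1)\Big).
\]
Because $\sigma>d/2$, we have $\sigma/(\sigma+n)>\theta$. So this integral is at least $\beta^{-K}$ in absolute value. Lemma~\ref{lem:lower} gives $G(\beta)^2\ge\beta^{-K}e^{\Gamma\beta-\lambda}$.

For the upper bound, note that any well $A$ of height greater than $\Gamma$ has $s(A)>0$. The analytic function $V_A/V$ is then constant on all of $(0,u_*]$, so $s(A)\ge u_*$. Lemma~\ref{lem:layers}(i) with $h=\Gamma+1/\beta$, and \eqref{eq:F2}, give for $0<u\le u_*$
\[
k(u)^2\|\zeta_u\|_\beta^2\le\beta^K\frac{F(\lambda)^2}{F(\lambda-\beta\Gamma-1)}\le\beta^Ke^{\Gamma\beta-\lambda}.
\]
No well of height at least $\Gamma+u_*$ attains $\Gamma$, so $\Gamma_{\Gamma+u_*}<\Gamma$ by Lemma~\ref{lem:compact}. Apply Lemma~\ref{lem:layers}(ii) with $\Gamma'=\Gamma_{\Gamma+u_*}\vee(\Gamma-u_*)<\Gamma$. Since $\lambda=o(\beta)$, it gives $\|Z_{u_*}\|_\beta^2\le e^{\Gamma\beta-\lambda}$ for large $\beta$. We conclude from $\dot\rho_\beta=\int_0^{u_*}k(u)\zeta_u\dd u+Z_{u_*}$.
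\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
By Proposition~\ref{prop:finite}, the length of the curve on $[0,T)$ is
\[
\int_0^T\beta'(t)\,G(\beta(t))\dd t=\int_{\beta(0)}^\infty G .
\]
If no well is obstructing, this is finite by (a). The curve is continuous at $T$ by Proposition~\ref{prop:limit}, so it is absolutely continuous on $[0,T]$. If some well is obstructing, then (b) and $\lambda\sim c_*\beta^\theta$ give $G(\beta)\to\infty$. This includes the critical case $\Gamma=0$, where the sign is $+$. The length is then infinite, and the curve is not absolutely continuous.
\end{proof}

\section{Well-posedness and Finite-Time Convergence of the Controlled Dynamics}
\label{sec:sde}

Let $T\in(0,\infty]$, and let $\beta:[0,T)\to[\beta_0,\infty)$ be $C^1$ and non-decreasing. With $v_t=\beta'(t)w_{\beta(t)}$, the controlled equation of \cite{Aubert} is
\begin{equation}
\label{eq:sde}
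\mathrm{d}X_t=(v_t-\nabla U)(X_t)\dd t+\sqrt{2\Theta_t(X_t)}\dd B_t,\qquad
\Theta_t=\frac{1+\rho_{\beta(t)}^{\,m-1}}{\beta(t)},\qquad X_0\sim\rho_{\beta(0)} .
\end{equation}

\begin{theorem}
\label{thm:sde}
Under \eqref{H}, equation \eqref{eq:sde} has a pathwise unique strong solution on $[0,T)$, and $X_t\sim\rho_{\beta(t)}$ for all $t<T$.

Suppose moreover that \eqref{ND} holds, that no well is obstructing, that $T<\infty$, and that $\beta(t)\to\infty$ as $t\uparrow T$. Then $X_t$ converges almost surely to a global minimizer $X_T$, with $\mathbb P(X_T=x_i)=p_i$. For the schedule $\beta(t)=\beta_0(1-t/T)^{-1/\gamma}$,
\[
\sup_{t<T}\mathbb E|v_t(X_t)|^2\le K/T^2,
\]
where $K$ does not depend on $T$.
\end{theorem}

\begin{proof}
We first work on $[0,T']$ with $T'<T$. Since $\nabla(\Theta_t\rho_{\beta(t)})=-\rho_{\beta(t)}\nabla U$, the continuity equation shows that $\mu_t=\rho_{\beta(t)}$ solves
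\[
\partial_t\mu_t=\Delta(\Theta_t\mu_t)-\nabla\cdot(b_t\mu_t),\qquad b_t=v_t-\nabla U .
\]
The coefficients are Borel and locally bounded, by Proposition~\ref{prop:finite}. The superposition principle \cite[Theorem 1.1]{BRS} gives a solution of the martingale problem with marginals $\mu_t$, and hence a weak solution of \eqref{eq:sde}, provided that
\[
\int_0^{T'}\!\!\int\frac{\Theta_t+|\langle b_t,x\rangle|}{(1+|x|)^2}\dd\mu_t\dd t<\infty .
\]
We check the three contributions. First, $\Theta_t\le(1+F(\lambda)^{m-1})/\beta\le K$ for all $t<T$, by \eqref{eq:F2} and Lemma~\ref{lem:lambda}. Second, $\|v_t\|_{L^2(\mu_t)}$ is bounded on $[0,T']$. Third, integrate the identity in \eqref{eq:div}, with $\beta=\beta_0$, over $\{R<|x|<r\}$. The flux through the outer sphere is nonnegative. Letting $r\to\infty$ shows that the positive function $\langle x,\nabla U\rangle|x|^{-2}e^{-\beta_0U}$ is integrable on $\{|x|>R\}$. Since $\mu_t\le e^{\lambda(\beta(T'))}e^{-\beta_0U}$, the condition holds.

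Veretennikov's theorem \cite{Ver} gives strong existence and pathwise uniqueness when the drift is bounded and Borel, and the diffusion coefficient is bounded, continuous, uniformly nondegenerate and uniformly Lipschitz in space. On each ball, our coefficients agree with coefficients of this kind. Stopping at the exit times of larger and larger balls gives pathwise uniqueness for \eqref{eq:sde}. By the Yamada--Watanabe theorem, the solution is strong and unique in law. Letting $T'\uparrow T$ proves the first assertion.

Under the additional assumptions, Theorem~\ref{thm:main}(a) gives
\[
\mathbb E\int_0^T|v_t(X_t)|\dd t\le\int_{\beta_0}^\infty G<\infty .
\]
Let $\chi\in C_c^\infty$. In It\^o's formula for $\chi(X_t)$, the drift is bounded by a constant times $1+|v_t(X_t)|$, and the martingale has bounded quadratic variation on $[0,T)$. Hence $\chi(X_t)$ converges almost surely as $t\uparrow T$. Taking a countable uniformly dense family of functions $\chi$, we see that $X_t$ converges almost surely in the one-point compactification of $\R^d$. By Proposition~\ref{prop:limit}, the limit has law $\rho_\infty$.

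For the stated schedule, $\beta'=\beta^{1+\gamma}/(\gamma T\beta_0^\gamma)$. Since $G(\beta)\le K\beta^{-1-\gamma}$ on $[\beta_0,\infty)$, we obtain $\|v_t\|_{L^2(\mu_t)}\le K/T$.
\end{proof}

\begin{remark}
In the setting of Theorem~\ref{thm:main}(c), suppose that some well is obstructing. By Theorem~\ref{thm:AGS} and the Cauchy--Schwarz inequality, every field $\tilde v$ solving the continuity equation satisfies $\int_0^T\|\tilde v_t\|^2_{L^2(\rho_{\beta(t)})}\dd t=\infty$, whatever the schedule. The absence of obstructing wells is thus equivalent to the possibility of following the curve to zero temperature in finite time with finite control energy.
\end{remark}

\section{Examples}
\label{sec:examples}

All the potentials below satisfy \eqref{H} for every $\beta_0>0$, as well as \eqref{ND}. The first and the last are the test functions of \cite{Aubert}. Neither is covered by \cite[Theorem 4.1]{Aubert}, since one grows linearly and the other has degree six.

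\subsection{1D Double-Well Function}

The potential of \cite[Section 7.1]{Aubert} has global minimum $U(4)=0$, local minimum $U(-3)=2$, and local maximum $U(0)=8$. Hence $\Gamma=8-2\cdot2=4$, and
\[
\ln G(\beta)^2=4\beta+(c_*+o(1))\,\beta^{(m-1)/(m+1)} .
\]
The curve has infinite length for every $m>1$, and the order of the second term increases with $m$.

\subsection{Two Triple-Well Functions}

Let $U(x)=(x^3-x)^2$. For $u\le4/27$, the set $\{U<u\}$ consists of three intervals, whose endpoints are the roots of $x^3-x=\pm\sqrt u$. The roots of each cubic sum to zero, so the middle interval is as long as the other two together. By symmetry, the lengths are in the ratio $1:2:1$ at every such level. For $u>4/27$ the sublevel set is connected. Thus $s(A)=h(A)$ for every well, and the curve has finite length, although no symmetry exchanges the middle well with an outer one.

Now let $U(x)=(x^5-x)^2$, which has the same three minimizers. Inverting $x^5-x$ near its zeros shows that the middle interval has length $2\sqrt u\,(1+O(u^2))$, while each outer interval has length $\frac12\sqrt u\,(1+\frac58u+O(u^2))$. The three wells therefore have splitting level $0$ until they merge, at height $16/(25\sqrt5)$. The length is infinite, and the negative sign occurs:
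\[
\ln G(\beta)^2=\frac{16}{25\sqrt5}\,\beta-(c_*+o(1))\,\beta^{(m-1)/(m+1)} .
\]

\subsection{Two-Dimensional Six-Hump Camel Function}

This last illustration relies on numerically evaluated critical points. The function is even. After normalizing $\min U=0$, its local minima come in three pairs, at levels $0$, $0.816$ and $3.136$ approximately. The two global wells merge at level $1.032$. The second pair joins them at level $1.575$, and the third at level $3.261$.

By symmetry, every well has $s(A)\ge\min(h(A),0.816)$. So no well of height below $1.632$ is obstructing. Since $1.575<1.632$, a sublevel set of greater height can be disconnected only when its height lies between $3.136$ and $3.261$. Its wells then have $s(A)>3$ and are not obstructing either. With these values, Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:sde} apply: the curve has finite length in spite of the energy barriers.

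\end{document}
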